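\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\reg}{\Omega_{\rm reg}}

\title{A Basis-Exchange Proof of the Output Density\\ of Deep Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and complete proof of the formula of Balestriero, Paris and Baraniuk for the density that an injective piecewise affine generator induces on its generated manifold.
The proof has one move: replace a column of the slope matrix by another vector of its column space.
The Gram volume factor and the integral change by reciprocal amounts, and one replacement per latent dimension leads to an orthonormal basis.
We use Tonelli's theorem and affine substitution in one variable.
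We quote no multivariate change-of-variables rule, no matrix factorization theorem and no rotation invariance of volume.
The argument also covers non-injective generators and tells exactly when they have a density.
\end{abstract}

\section{Introduction}

A Deep Generative Network (DGN) produces a sample $G(Z)\in\R^D$ from a random latent vector $Z\in\R^S$.
With nonlinearities such as ReLU or max-pooling, $G$ is a piecewise affine spline \citep{spline}.
\citet{source} used this structure to write the density of $G(Z)$ as a sum over the affine pieces.
We take this result, their Theorem~3, as the main theorem of that paper: its entropy, likelihood and multimodality results depend on it, as does the sampler of \citet{magnet}.
Jacobian formulas for generator densities appeared earlier in \citet{feiszli} and \citet{krusinga}.

The substance of the theorem is that a $D\times S$ matrix $A$ scales $S$-dimensional volume by $\sqrt{\det(A^TA)}$.
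The original proof quotes a change-of-variables rule that contains this fact.
Complete treatments usually reduce it to square matrices, and then prove the square case separately \citep{evans,folland,esmayli}.
Here one direct argument replaces both stages.
The contributions are the following.

\medskip\noindent{\bf [C1]}
We prove by {\em basis exchange} that a normalized integral over an affine subspace is the same in every basis (Section~\ref{sec:exchange}).

\medskip\noindent{\bf [C2]}
We obtain the {\em output density} at full strength by evaluating this integral in two bases (Section~\ref{sec:density}), and we compare the proof with the known ones (Section~\ref{sec:compare}).

\medskip\noindent{\bf [C3]}
We read off from the same computation the case of {\em non-injective generators} and the {\em entropy} of the output (Section~\ref{sec:application}).

\medskip
What we offer is the proof. The statements are known, or follow from the classical area formula.

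\section{Background}

{\bf Piecewise Affine Generators.}
Let $1\le S\le D$.
A {\em generator} is a map $G:\R^S\to\R^D$ with a finite partition $\Omega$ of $\R^S$ into disjoint Borel regions such that
\[
G(z)=A_\omega z+b_\omega\qquad (z\in\omega,\ \omega\in\Omega).
\]
Each network considered by \citet{source} is of this form, since fixing the state of every nonlinearity makes every layer affine.
We need neither continuity of $G$ nor convexity of the regions.
The latent vector $Z$ has an arbitrary Borel density $p_z:\R^S\to[0,\infty)$.

Write $J(A)=\sqrt{\det(A^TA)}$.
Call $\omega$ {\em regular} if the columns of $A_\omega$ are independent, and {\em singular} otherwise.
Let $\reg$ be the set of regular regions.
For $\omega\in\reg$ put
\[
F_\omega=b_\omega+A_\omega\R^S,\qquad
G_\omega^{-1}(x)=(A_\omega^TA_\omega)^{-1}A_\omega^T(x-b_\omega).
\]
Then $G_\omega^{-1}(A_\omega z+b_\omega)=z$ for all $z\in\R^S$.
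In particular, $G(\omega)=\{x\in F_\omega:G_\omega^{-1}(x)\in\omega\}$ is a Borel set.

\medskip\noindent{\bf Volume on the Generated Manifold.}
Output densities are taken with respect to $S$-dimensional volume $\mu$.
On an $S$-dimensional affine subspace $F=b+V$, this means Lebesgue measure in orthonormal coordinates:
\begin{equation}\label{eq:volume}
\int_F f\,d\mu=\int_{\R^S}f(Qy+b)\,dy,
\end{equation}
where the columns of $Q$ are an orthonormal basis of $V$.
Another choice of $b\in F$ only translates $y$.
That the choice of $Q$ is also immaterial will follow from Lemma~\ref{lem:exchange}.

For a generator, $\mu$ is the sum of these measures over the distinct subspaces $F_\omega$, $\omega\in\reg$.
Hyperplanes of $\R^S$ are null by Tonelli's theorem, so affine sets of dimension less than $S$ are $\mu$-null.
Thus the intersections of distinct subspaces contribute nothing, and \eqref{eq:volume} holds on each $F_\omega$.
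On the generated manifold, $\mu$ is the usual surface (Hausdorff) measure, but we use only \eqref{eq:volume}.

\section{Density on the Generated Manifold}

We first treat one affine subspace, and then add up the regions.

\subsection{Invariance under Basis Exchange}
\label{sec:exchange}

We identify an ordered basis with the matrix that has its vectors as columns.

\begin{lemma}\label{lem:exchange}
Let $V\subseteq\R^D$ be a linear subspace of dimension $S$, let $b\in\R^D$, and let $f\ge0$ be a Borel function on $b+V$. Then
\[
I(A)=J(A)\int_{\R^S}f(Az+b)\,dz\ \in[0,\infty]
\]
has the same value for every basis $A$ of $V$.
(Proof in Appendix~\ref{proof:exchange}.)
\end{lemma}

The reason is that replacing column $j$ of $A$ by $Ac$, where $c_j\ne0$, multiplies $J$ by $|c_j|$ and divides the integral by $|c_j|$.
An orthonormal basis $Q$ has $J(Q)=1$, so the common value is the right side of \eqref{eq:volume}, whichever $Q$ is used.

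\subsection{The Output Density}
\label{sec:density}

\begin{thm}[\citealp{source}, Theorem 3]\label{thm:density}
Let $G$ be a generator that is injective, or merely injective on $\{p_z>0\}$. Then $G(Z)$ has the density
\begin{equation}\label{eq:density}
p_G(x)=\sum_{\omega\in\reg}
\frac{p_z\big(G_\omega^{-1}(x)\big)}{\sqrt{\det(A_\omega^TA_\omega)}}\,
\Ind_{\{x\in G(\omega)\}}.
\end{equation}
That is, $\Prob(G(Z)\in E)=\int_E p_G\,d\mu$ for every Borel set $E\subseteq\R^D$.
(Proof in Appendix~\ref{proof:density}.)
\end{thm}

The proof applies Lemma~\ref{lem:exchange} to one term of \eqref{eq:density}, restricted to $E$.
In the basis $A_\omega$ the invariant is a probability, and in an orthonormal basis it is a volume integral.

The original sum runs over all of $\Omega$, under the assumption that every $A_\omega$ has full rank. In that setting $\reg=\Omega$ and the two formulas coincide.
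We do not make this assumption, because injectivity does not quite imply it.
For instance, $z\mapsto({\rm ReLU}(z),{\rm ReLU}(-z))$ is injective, yet both units are off on the region $\{0\}$, whose slope matrix is zero.

\subsection{Relation to Earlier Proofs}
\label{sec:compare}

\citet{source} start from a change-of-variables rule for the rectangular map $G_\omega^{-1}$.
They then use a singular value decomposition to express its volume factor through $A_\omega$.
One can instead quote the area formula \citep[Section~3.3]{evans}, whose own proof begins with the linear case needed here.
Neither route proves the volume factor.
The shortest proofs of it that we know take one of two forms.

\begin{itemize}
\item {\em Reduction to a square matrix.}
Write $A=QB$ with $Q^TQ=I_S$ and $B$ square, by polar decomposition \citep[Lemma~11.6]{esmayli} or by choosing any orthonormal basis $Q$ of the column space.
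Apply the rule that $B$ scales volume by $|\det B|$, and identify $|\det B|$ with $J(A)$.
The square rule is a second theorem. It is proved by factoring $B$ into elementary matrices and checking each type (\citealp[Theorem~2.44]{folland}; \citealp[Section~5]{gouezel}).

\item {\em Reduction to a triangular or diagonal matrix.}
Use the QR factorization, as in the computation of \citet{krusinga}, or the singular value decomposition.
Iterated integration handles the triangular or diagonal factor.
The orthonormal coordinates are now dictated by $A$, so a second theorem must show that volume does not depend on them \citep[Theorem~3.3 and Corollary~3.4]{ancel}.
\end{itemize}

Lemma~\ref{lem:exchange} needs no second theorem.
It acts on the rectangular matrix itself, with one type of move used $S$ times, and it gives the volume factor and the independence of coordinates together.
This is the sense in which the proof is simpler.
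The saving concerns complete proofs: a reader who takes the square rule for granted already has a derivation of a few lines.

The ingredients are classical.
The replacement procedure is the exchange argument of Grassmann and \citet{steinitz}, and each replacement is a pivot step of Gauss--Jordan elimination.
Integrating a shear one variable at a time is the idea behind the proof in \citet{folland}, which is the closest to ours.
The lemma itself is the linear case of the invariance of surface integrals under reparametrization, which is normally deduced from the change-of-variables theorem \citep[Section~22]{munkres}.

\subsection{Application: Non-Injective Generators and Entropy}
\label{sec:application}

Injectivity enters the proof only to show that singular regions have probability zero.
Overlaps between the pieces $G(\omega)$ do no harm, because their terms in \eqref{eq:density} simply add.

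\begin{cor}\label{cor:general}
For an arbitrary generator, $G(Z)$ has a density with respect to $\mu$ if and only if every singular region has probability zero. The density is then \eqref{eq:density}.
(Proof in Appendix~\ref{proof:general}.)
\end{cor}

For example, the fold $z\mapsto(|z|,0)$ has density $p_z(t)+p_z(-t)$ at $(t,0)$ for $t>0$.
In the injective case at most one term is nonzero at each point, and taking logarithms gives the entropy.

\begin{cor}[\citealp{source}, Corollary 1]\label{cor:entropy}
In the setting of Theorem~\ref{thm:density}, suppose that the differential entropy $H(p_z)=-\mathbb{E}\log p_z(Z)$ exists. Then $H(p_G)=-\mathbb{E}\log p_G(G(Z))$ exists, and
\[
H(p_G)=H(p_z)+\sum_{\omega\in\reg}\Prob(Z\in\omega)\log J(A_\omega).
\]
(Proof in Appendix~\ref{proof:entropy}.)
\end{cor}

\appendix
\bigskip
\begin{center}\large\textsc{Supplementary Material}\end{center}

\section{Proofs}

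\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{proof:exchange}

\begin{proof}
Let $c\in\R^S$ have $c_j\ne0$, and let $T$ be the identity matrix with column $j$ replaced by $c$.
Then $\det T=c_j$, $(Tz)_j=c_jz_j$, and $(Tz)_i=z_i+c_iz_j$ for $i\ne j$.
For every Borel function $g\ge0$,
\begin{equation}\label{eq:move}
|c_j|\int_{\R^S}g(Tz)\,dz=\int_{\R^S}g(z)\,dz.
\end{equation}
Indeed, by Tonelli's theorem we may integrate over $z_j$ last.
For fixed $z_j$ the other variables are only translated, and then $z_j$ is rescaled by $c_j$.

The matrix $AT$ is the basis $A$ with column $j$ replaced by $Ac$.
We have $J(AT)^2=\det(T^TA^TAT)=c_j^2J(A)^2$, so \eqref{eq:move} with $g(z)=f(Az+b)$ gives $I(AT)=I(A)$.
Hence a column can be replaced by any vector of $V$ outside the span of the other columns, and the result is a basis with the same value of $I$.

Let $B$ be another basis of $V$.
For $j=1,\dots,S$ in turn, replace column $j$ of the current basis by a column of $B$ outside the span of the other $S-1$ current columns.
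One exists because $B$ spans $V$.
We end with $S$ independent columns of $B$, that is, with $B$ up to order.
Reordering columns changes neither $J$ nor, by Tonelli's theorem, the integral.
So $I(A)=I(B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}
\label{proof:density}

\begin{proof}
Fix a Borel set $E$ and a regular region $\omega$.
Let $h_\omega$ be the term of \eqref{eq:density} indexed by $\omega$, and put $f=\Ind_Eh_\omega$, which vanishes off $F_\omega$.
The point $A_\omega z+b_\omega$ lies in $G(\omega)$ exactly when $z\in\omega$, so
\[
J(A_\omega)\,f(A_\omega z+b_\omega)=p_z(z)\,\Ind_{\{z\in\omega,\ G(z)\in E\}}\qquad(z\in\R^S).
\]
Integrate over $z$ and apply Lemma~\ref{lem:exchange} on $F_\omega$, with $Q$ as in \eqref{eq:volume}:
\begin{equation}\label{eq:region}
\Prob(Z\in\omega,\ G(Z)\in E)=I(A_\omega)=I(Q)=\int_Eh_\omega\,d\mu.
\end{equation}
Summing over $\omega$ proves the theorem when all regions are regular, which is the original setting.

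In general it remains to show that a singular region $\omega$ has probability zero.
Choose $c$ with $A_\omega c=0$ and some $c_j\ne0$.
By injectivity, $N=\omega\cap\{p_z>0\}$ meets each line parallel to $c$ at most once.
Apply \eqref{eq:move} to $g=\Ind_N$, and on the left integrate over $z_j$ first.
As $z_j$ varies, $Tz$ runs along such a line, so the inner integral is zero.
Hence $N$ is Lebesgue null and $\Prob(Z\in\omega)=\int_Np_z\,dz=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}
\label{proof:general}

\begin{proof}
Identity \eqref{eq:region} did not use the injectivity of $G$.
If all singular regions have probability zero, summing it over $\reg$ shows that \eqref{eq:density} is a density of $G(Z)$.
If a singular region $\omega$ has positive probability, then $G(Z)$ falls with positive probability in $b_\omega+A_\omega\R^S$.
This affine set has dimension less than $S$ and is $\mu$-null, so no density exists.
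\end{proof}

\subsection{Proof of Corollary~\ref{cor:entropy}}
\label{proof:entropy}

\begin{proof}
Almost surely $p_z(Z)>0$ and $Z$ lies in a regular region $\omega$.
By injectivity, $p_z$ vanishes at every other preimage of $G(Z)$, so \eqref{eq:density} gives
\[
-\log p_G(G(Z))=-\log p_z(Z)+\log J(A_\omega).
\]
The last term takes finitely many values. Taking expectations gives the result.
\end{proof}

\end{document}
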